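# Tails Grow Back: Truncated Synthetic Data Improves the Minimax Scaling Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Language models are sampled with decoders that discard unlikely tokens, and this loss of tails is a standard explanation of model collapse. On Zipf data with exponent $\beta$, a cut at rank $k$ is predicted to stop the learning curve at height $k^{-(\beta-1)}$. We ask whether this plateau is a limit of the data or of the learner. For softmax models with $D$ parameters and Zipf next-token laws, we show that the minimax error for the *untruncated* model, given $T$ top-$k$ samples, is
$$\min\Big\{\sqrt{D/T},\ k^{\beta-1}D/T+T^{-1/2}\Big\}$$
up to logarithms. Real data gives $\sqrt{D/T}$. Thus the optimal curve doubles its slope at the height of the predicted plateau. The gain persists in unlabeled mixtures and over many generations, and for sufficiently wide models it is attainable in polynomial time. For general weights, we characterize when the tail can be recovered.

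## 1 Introduction

A growing share of training text is written by models, and training on it can degrade their successors (Shumailov et al., 2023). Much of this text passes through a top-$k$ or top-$p$ decoder, which removes the tail of each next-token distribution.

**Scaling Laws and Model Collapse.** Dohmatob, Feng, Yang, Charton and Kempe (2024) made this mechanism quantitative. In their tailed bigram model, each context has a Zipf next-token law, and synthetic data keeps its first $k$ ranks. For $1<\beta<2$, their counting learner obeys
$$E_{test}\asymp T^{-(1-1/\beta)}+k^{-(\beta-1)}.$$
They find a similar plateau for associative memories, and one that grows over generations. They also note that, with random labels, fitting a mixture of real and synthetic data leaves a permanent error.

**Shared Parameters.** If contexts are unrelated, the missing tail cannot be recovered. In a model with embeddings, however, a token in the tail of one context may be in the head of another. This raises the following question.

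> *What is the best scaling law that any learner can obtain from tail-cut data?*

**Summary of Main Contributions.** The learner sees one sampled token per context. It sees no logits, rankings or top-$k$ lists.

***(1) A Dichotomy.*** Suppose every token crosses the cut in some context. Then one rule, which knows nothing about the decoder, recovers the model up to its temperature at rate $\log T/T$. Real data only allows $T^{-1/2}$. If some token never enters the top $k$, a plateau is unavoidable (Theorem 2.1).

***(2) A Minimax Triplet Scaling Law.*** In the Zipf regime we determine the joint dependence on sample size, capacity and cutoff, with bounds that match up to logarithms (Theorem 3.2).

***(3) Mixtures and Multiple Generations.*** The fast rate needs no labels marking which samples are synthetic (Theorem 4.1). Each generation adds an error of order $k^{\beta-1}D/T$, which vanishes with $T$ (Corollary 4.2).

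***(4) An Efficient Learner.*** For sufficiently wide models, class means followed by a convex program attain the fast rate (Theorem 5.1).

The gain comes from the edge of the cut. The sampling probability jumps between ranks $k$ and $k+1$, and the location of this jump is a noiseless function of the weights.

**Related Work.** Nie et al. (2026) prove an error floor for recovering an unstructured distribution from top-$k$ scores. Carlini et al. (2024) and Khanbayov and Kurban (2026) study extraction and distillation from logits. Finlayson et al. (2026) approximately recover the column space of the output layer from rankings, under Gaussian and low-correlation assumptions close to ours. These works observe much more than one sampled token. Daras et al. (2026) undo a change of temperature, and Daskalakis et al. (2018) learn Gaussians from truncated samples.

The closest statistical result is that of Hsu and Mazumdar (2024). In binary logistic regression, they show that the rate passes from $\sqrt{d/T}$ to the noiseless rate $d/T$ of Long (1995) as the temperature tends to zero. In our setting there are many classes, the temperature is unchanged, and the labels stay noisy. To our knowledge, neither the dichotomy nor the minimax law was known. Appendix A credits the tools we use.

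## 2 A General Softmax Model

There are $m$ tokens, and a context is an observed vector $x\in\mathbb R^d$. A matrix $W\in\mathbb R^{m\times d}$ with rows $w_y$ gives logits $h=Wx$ and the law $p_W(y\mid x)\propto e^{h_y}$. Without loss of generality, weight matrices are *centered*: $\sum_yw_y=0$. We write $|\cdot|$ for the Euclidean norm and $\|W\|=\frac1m\sum_y|w_y|$.

Let $S_W(x)$ be the $k$ tokens with the largest logits, with ties broken by index. The top-$k$ law $q_W(\cdot\mid x)$ is $p_W(\cdot\mid x)$ conditioned on $S_W(x)$. A subscript $(j)$ denotes the $j$th largest entry of a vector.

Following Section 4 of Dohmatob et al., contexts are independent draws from the real context law, and
$$TV(r,r')=\mathbb E_x\sum_y|r(y\mid x)-r'(y\mid x)|,\qquad E_{test}=\mathbb E\,TV(\widehat p,p_W).$$

### 2.1 Which Tokens Can Be Seen?

A corpus with conditional law $r$ is *monotone* if $h_a>h_b$ implies $r(a\mid x)\ge r(b\mid x)$. This covers real data, all temperatures, top-$k$, top-$p$, and their mixtures.

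The corpus is *cut at rank $k$*, where $k<m$, if $r_{(k)}-r_{(k+1)}$ is bounded away from zero for almost all $x$ near the origin. A monotone mixture with a positive share of top-$k$ data has this property. So does one with a share of top-$p$ data when $k=\lceil pm\rceil<m$, since this is the size of the nucleus near the origin.

A token is *$k$-visible* if it lies in $S_W(x)$ on one nonempty open set of contexts and outside $S_W(x)$ on another. For $k\le m/2$ the second requirement follows from the first, by changing $x$ to $-x$.

### 2.2 A Dichotomy

The *mean-rank learner* minimizes $\sum_t\operatorname{rank}_{W'}(y_t\mid x_t)$ over all $W'$ with $\|W'\|=\|W\|$, and returns $p_{W'}$. The norm plays the role of an inverse temperature. It must be supplied when the decoder is unknown.

**Theorem 2.1 (Recovery or Plateau).** *Let $m>d\ge3$, and let any $d+1$ rows of $W$ be affinely independent. Suppose that $x$ has finite variance and a density bounded below near the origin, and that $x/|x|$ has a bounded density.*

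*(A) Suppose all tokens are $k$-visible. On every monotone corpus cut at rank $k$, the mean-rank learner has $E_{test}=O(\log T/T)$.*

*(B) Suppose $k\le m/2$ and some token is not $k$-visible. Then arbitrarily near $W$ there are two matrices with the same norm and the same top-$k$ law, but different untruncated laws.*

On real data, two matrices at distance $T^{-1/2}$ have KL divergence $O(1/T)$ per sample. The local minimax error is therefore at least of order $T^{-1/2}$, even with known norm. Part (A) doubles this exponent.

For an example, take the associative memory architecture of Dohmatob et al. with a softmax output. Its logits are $x^\top Mu_y$, with independent uniform unit vectors $u_y$. For every invertible $M$, each token is ranked first in some contexts and last in others, so (A) applies almost surely.

## 3 Zipf Tails: A Minimax Triplet Scaling Law

The constant in Theorem 2.1 depends on the instance. We now find the full dependence on all parameters.

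Fix $\beta>1$ and let $x\sim N(0,I_d)$. Define $\lambda\sim\sqrt{2\log m}$ by $\mathbb P(N(0,1)>\lambda)=1/m$, and set
$$\sigma=\beta\lambda,\qquad \kappa=k^{-(\beta-1)},\qquad L=\log(mT).$$
An *architecture* is a $D$-dimensional linear space $\mathcal V$ of centered matrices. Its model class is
$$\mathcal W=\{W\in\mathcal V:\ \|WW^\top-\sigma^2I\|_{\max}\le1\},$$
where $\|\cdot\|_{\max}$ is the largest absolute entry.

In Sections 3–5, implied constants depend only on $\beta$. We assume that $m$ and $D$ exceed such a constant, that $T\ge D$, and that $2\le k\le e^\lambda$. In particular, $k$ may be far smaller than $d$.

These models have Zipf tails, and a learner that converges to the synthetic law suffers the familiar plateau.

**Proposition 3.1.** *For $W\in\mathcal W$ and each $j\le2e^\lambda$, with probability at least $0.9$ over $x$, the $j$th largest next-token probability is $\asymp j^{-\beta}$. Moreover, $TV(q_W,p_W)\gtrsim\kappa$.*

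Call $\mathcal V$ *balanced* if both of the following hold:

- Some $W^0\in\mathcal V$ has $\|W^0W^{0\top}-\sigma^2I\|_{\max}\le1/2$.
- A standard Gaussian element $G$ of $\mathcal V$, for the Frobenius inner product, has $\mathbb E|G_y|^2\le10D/m$ in every row.

Two examples are balanced when $C\log^3m\le d\le m/C$ (Appendix D.6). The first is the fully learned output layer, with $D=(m-1)d$. The second is the associative memory, with $D=d^2$ and with probability at least $0.9$ over its embeddings.

Let $E^*_k$ and $E^*_{real}$ be the minimax values of $E_{test}$ over $\mathcal W$, given $T$ samples from $q_W$ and from $p_W$ respectively. The learner knows $\beta$, $k$ and $\mathcal V$, but not $\|W\|$. It may output any conditional law.

**Theorem 3.2 (Minimax Triplet Scaling Law).** *Let*
$$R=\min\Big\{\sqrt{D/T},\ \frac{k^{\beta-1}D}{T}+\frac1{\sqrt T}\Big\}.$$
*For every balanced architecture,*
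$$L^{-2}R\lesssim E^*_k\lesssim L^4R,\qquad L^{-2}\sqrt{D/T}\lesssim E^*_{real}\lesssim L^4\sqrt{D/T}.$$
*The upper bounds hold for every architecture.*

Up to logarithms, the curve has three stages.

| Sample size | Error from top-$k$ data | Compared with real data |
|---|---|---|
| $T\le D/\kappa^2$ | $\sqrt{D/T}$ | the same |
| $D/\kappa^2\le T\le D^2/\kappa^2$ | $D/(\kappa T)$ | twice the slope |
| $T\ge D^2/\kappa^2$ | $T^{-1/2}$ | smaller by a factor $\sqrt D$ |

The first bend occurs at error $\kappa$, the height of the plateau in Proposition 3.1. The last stage is the cost of estimating the single number $\|W\|$.

## 4 Data Mixing and Multiple Generations

Consider a corpus $r=\alpha q_W+(1-\alpha)r_0$ in which $r_0(y\mid x)/p_W(y\mid x)$ is nondecreasing in $h_y$ for each $x$. Thus $r_0$ may be any context-dependent mixture of real data, other truncations, and temperatures at most one. The learner knows neither $\alpha$ nor $r_0$. A *top-$k$ error* of $W'$ is a sample with $y_t\notin S_{W'}(x_t)$.

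**Theorem 4.1 (Unlabeled Mixtures).** *Let $\widehat W\in\mathcal W$ make no more top-$k$ errors than $W$, as any minimizer does. After rescaling to norm $\|W\|$, it satisfies*
$$E_{test}\lesssim L^3\,\frac{k^{\beta-1}D}{\alpha^2T}.$$
*If the norm is instead fitted on $T_{real}$ verified real samples, the bound increases by $O(\sqrt{L/T_{real}})$.*

In particular, the amount of verified data needed does not grow with $D$, apart from the logarithm.

Synthetic data cannot correct the errors of its generator, but it can transmit the generator very accurately. Suppose all generations use matrices in $\mathcal W$ with one common norm. Each receives $T$ top-$k$ samples from its predecessor, on fresh contexts, and picks any such matrix with no top-$k$ error.

**Corollary 4.2.** *After $n$ generations,*
$$E^{(n)}_{test}\le E^{(0)}_{test}+CL^3\,n\,k^{\beta-1}D/T.$$

Up to logarithms, the added error stays below the clean minimax error for $\kappa\sqrt{T/D}$ generations.

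## 5 An Efficient Learner

Set $\delta=1/(kL)$ and $\gamma=C\delta\sqrt L$. Split a pure top-$k$ sample into three equal parts.

1. Let $\widetilde w_y$ be the sum of the contexts labeled $y$ in the first part, rescaled to length $\sigma$. Write $\widetilde h=\widetilde Wx$.
2. For each $(x,y)$ in the second part, let $A=\{z:\widetilde h_z>\widetilde h_y+2\gamma\}$. If $|A|=k-1$, impose $w'_y\cdot x\ge w'_z\cdot x$ for all other $z\notin A$. Find $W'\in\mathcal V$ satisfying these constraints and $\max_y|w'_y-\widetilde w_y|\le C\delta$.
3. Fit a scalar multiple of $W'$ on the third part, by minimum-distance selection from the grid in Appendix D.4.

**Theorem 5.1.** *Suppose $W\in\mathcal V$, $\|WW^\top-\sigma^2I\|_{\max}\le\delta^2$, $\delta\ge m^{-1/4}$ and $T\ge mdk^2L^5$. The algorithm uses polynomially many real operations, and*
$$E_{test}\lesssim L^4\big(k^{\beta-1}D/T+T^{-1/2}\big).$$

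Centered random rows of length $\sigma$ meet the Gram condition with high probability once $d\ge Ck^4L^7$.

## 6 Conclusion

In these models, the plateau from tail cutting comes from fitting the truncated law as though it were the truth. The samples determine the tail, and they do so faster than untruncated samples.

Our results assume observed context vectors drawn from the real context law. The finite-sample law also assumes Gaussian contexts and nearly orthogonal rows, so its heavy tails are within each context. Learned representations, self-generated contexts and experiments on large models remain open.

## A Prior Work

The mean-rank learner is the pairwise maximum score estimator (Manski, 1975; Fox, 2007). With smooth noise, such estimators converge at the cube-root rate (Kim and Pollard, 1990). It is classical that jumps in a density can give $1/T$ rates (Chernozhukov and Hong, 2004), and our excess-risk calculations follow Massart and Nédélec (2006).

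Appendix C uses the $k$-set polytope (Edelsbrunner et al., 1997) and a quantitative form of the chains of triangles of Shephard (1963). Visibility for $k=1$ appears in Demeter et al. (2020). Zipf weights from Gaussian logits are the frozen phase of the model of Derrida (1981). Class means as an estimator go back at least to Servedio (1999).

## B Common Tools

Primes refer to a second matrix $W'$. Let $\nu_{ab}=w_a-w_b$. Let $\varphi_{ab}$ be the angle between $\nu_{ab}$ and $\nu'_{ab}$, taken to be $\pi$ if $\nu'_{ab}=0$, and let $\bar\varphi$ be its average over pairs. A pair is *inverted* at $x$ if the two matrices order it differently. Put
$$B=B(W,W')=\mathbb E_x\,q(S\setminus S').$$
Positive rescaling of $W'$ changes neither $B$ nor the angles.

**Continuity.** With $\Delta=h'-h$, for every cutoff including $k=m$,
$$\sum_y|q_y-q'_y|\le2q(S\setminus S')+2\sum_y(q_y+q'_y)|\Delta_y|.\tag{1}$$
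To prove this, compare the normalizing constants $Z$ and $Z'$. If $Z'\le Z$, then $q'_y\ge q_ye^{-|\Delta_y|}$ on $S\cap S'$, and we sum $(q_y-q'_y)_+$.

If $Z'>Z$, the reverse comparison holds on $S\cap S'$. Match each $b\in S'\setminus S$ to a distinct $a\in S\setminus S'$. Since $h_a\ge h_b$, we have $q'_b\le q_a+q'_b|\Delta_b|$. Now sum $(q'_y-q_y)_+$.

**Inversions.** Fix a pair with $\nu'\ne0$. Write $\nu'/|\nu'|=\cos\varphi\,\nu/|\nu|+\sin\varphi\,e$, with $e\perp\nu$ a unit vector, and let $g=\nu\cdot x$. The pair is inverted whenever
$$g\,(e\cdot x)<0\quad\text{and}\quad|g|\le|\nu|\,|e\cdot x|\,\varphi/\pi.\tag{2}$$
For $\varphi\le\pi/2$ this follows from $\sin\varphi\ge2\varphi/\pi$. For larger angles, neither term of $\nu'\cdot x$ has the sign of $g$.

**Triangles.** Let $s_{ab}=|\nu'_{ab}|/|\nu_{ab}|$, so that $|\nu'_{ab}-s_{ab}\nu_{ab}|\le|\nu'_{ab}|\varphi_{ab}$. Since $\nu_{ab}+\nu_{bc}=\nu_{ac}$ for both matrices,
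$$|(s_{ab}-s_{ac})\nu_{ab}+(s_{bc}-s_{ac})\nu_{bc}|\le2\max_y|w'_y|\,(\varphi_{ab}+\varphi_{bc}+\varphi_{ac}).\tag{3}$$

**Centering and scale.** A centered matrix $V$ has $\|V\|\le2\operatorname{avg}_y|V_y-v|$ for every vector $v$. It also has $\|V\|\le\operatorname{avg}_{a\ne b}|V_a-V_b|$. For $s\ge0$ and $s_*=\|W\|/\|W'\|$, the triangle inequality gives
$$\|s_*W'-W\|\le2s_*\|W'-sW\|.\tag{4}$$

**Relative deviations.** Consider indicators $f(x,y)$ indexed by $W'$ in a $D$-dimensional space, and depending on $W'$ only through the signs of the differences $h'_a-h'_b$. Counting faces of a hyperplane arrangement gives at most $(Cm^2T)^D$ patterns on $2T$ points.

Write $P$ and $P_T$ for the true and empirical means. The Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1) gives, with probability at least $1-1/(mT)$ and for all $f$ at once,
$$|Pf-P_Tf|\lesssim\sqrt{\varepsilon Pf}+\varepsilon,\qquad\varepsilon=D\log(mT)/T.\tag{5}$$
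Our losses are bounded, so failure events contribute $O(1/T)$ in expectation.

**Selection.** Given $N$ candidate laws $r_i$ and $T$ samples from $r$, the minimum-distance estimate (Devroye and Lugosi, 2001, Chapter 6) satisfies
$$\mathbb E\,TV(\widehat r,r)\lesssim\min_iTV(r_i,r)+\sqrt{\log(2N)/T}.\tag{6}$$
It compares probabilities of the sets $\{r_i>r_j\}$. By Hoeffding's inequality, candidate probabilities may be averaged over the observed contexts. It therefore runs in time polynomial in $N$, $m$, $d$ and $T$.

## C Proof of Theorem 2.1

Constants in this appendix may depend on everything except $T$ and $W'$.

**The polytope.** Let $\Pi$ be the convex hull of the sums $\sum_{y\in S}w_y$ with $|S|=k$. It has dimension $d$, because the differences $\nu_{ab}$ span $\mathbb R^d$.

For $x\ne0$, let $J$ be the set of tokens tied at the $k$th largest logit. Their rows lie in a hyperplane, so $|J|\le d$ and they are affinely independent. The face of $\Pi$ exposed by $x$ is obtained by taking all tokens above $J$ and a fixed number from $J$. It is a point if all of $J$ is taken, and otherwise has dimension $|J|-1$. Hence:

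- Each vertex corresponds to a unique set $S$.
- Each edge exchanges two tokens $a,b$, which at some $x\neq0$ are the only tokens tied at ranks $k$ and $k+1$. Call $\{a,b\}$ an *edge pair*.
- Each two-dimensional face is a triangle whose edge pairs are $\{a,b\},\{b,c\},\{a,c\}$.

Any two edges are joined by a chain of such triangles, consecutive ones sharing an edge. Indeed, since $d\ge3$, the graphs of $\Pi$ and of its vertex figures are connected.

By visibility, each token belongs to the set of one vertex and not to that of another. It is thus exchanged along some edge. So the edge pairs form a connected graph on all tokens.

**Rigidity.** Let $\|W'\|=\|W\|$ and $\rho=\|W'-W\|$. Let $\psi$ be the largest angle $\varphi_{ab}$ over edge pairs. Applying (3) along the chains shows that all their ratios $s_{ab}$ lie within $O(\psi)$ of one number $s\ge0$. Connectivity and centering give $\|W'-sW\|\lesssim\psi$. By (4), $\rho\lesssim\psi$.

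**Excess rank.** By monotonicity, the expected rank under $W'$ exceeds that under $W$ by
$$\mathcal E=\sum_{a<b}\mathbb E\big[|r(a\mid x)-r(b\mid x)|\,\mathbf 1\{a,b\text{ inverted}\}\big].$$
For each edge pair, fix a small cylinder near the origin, symmetric about $\nu_{ab}^\perp$, on which $a$ and $b$ occupy ranks $k$ and $k+1$. Both the density and $|r(a\mid x)-r(b\mid x)|$ are bounded below there.

For every unit $e\perp\nu_{ab}$, at least half of the base of the cylinder has $|e\cdot x|\ge c$. By (2), the pair is inverted on a part of the cylinder with volume $\gtrsim\varphi_{ab}$. If $\nu'_{ab}=0$, it is inverted on half the cylinder. Thus $\mathcal E\gtrsim\psi\gtrsim\rho$.

**Part (A).** The difference of ranks is $\sum_b(f_b-g_b)$. Here $f_b$ indicates that $b$ moves ahead of the observed token under $W'$, and $g_b$ that it moves behind.

Each indicator has mean at most the probability of some inversion. This is $O(\rho)$, because $x/|x|$ has a bounded density. The minimizer has nonpositive empirical excess rank, so (5) gives
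$$\rho\lesssim\mathcal E\lesssim\sqrt{\rho\varepsilon}+\varepsilon.$$
Hence $\rho\lesssim\log T/T$. Inequality (1) with $k=m$ finishes the proof.

**Part (B).** Let $y$ be invisible. If $h_y\ge h_{(k)}$ at some $x\ne0$, affine independence would let us perturb $x$ to put $y$ strictly first among any tokens tied with it. This would make $y$ visible. By compactness, $h_y\le h_{(k)}-c|x|$ for all $x$.

Moving $w_y$ within a small ball and recentering therefore leaves $q_W$ unchanged, while distinct moves give distinct laws $p_W$. The norm is a continuous real function on this ball, so it is not injective. Two moves with the same norm give the claim. ∎

## D Proofs for Sections 3 and 4

### D.1 Gaussian Estimates

Let $\ell=\beta\lambda^2$ and $\ell_j=\ell-\beta\log j$. Call a Gaussian vector $\xi$ *regular* if it has between $m/2$ and $m$ coordinates, means $O(1)$, and covariance $\sigma^2I+O(1)$ entrywise. Call a matrix regular if its logit vector is regular. Note that $\mathbb P(|\xi_y|>3\ell)\le m^{-8}$.

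**Lemma D.1.** *Let $\xi$ be regular and $j\le2e^\lambda$.*

*(a) The joint density of a bounded number of coordinates at $(\ell+s_i)_i$ is $\lesssim\prod_i(e^{-s_i/\beta}/m)$. The reverse bound holds if all $s_i=O(\lambda)$.*

*(b) $\mathbb P(\xi_{(j)}\le\ell_j-s)\lesssim e^{-10s}$ for $s\ge0$.*

*(c) For a large constant $K$, with probability at least $0.99$, both $|\xi_{(j)}-\ell_j|\le K$ and $\sum_ye^{\xi_y}\le e^{\ell+K}$.*

*(d) If $\xi$ has $m$ coordinates, then $\mathbb Ee^{\xi_y-\xi_{(1)}}\lesssim1/m$.*

*(e) $\mathbb Ee^{\xi_{(k)}-\xi_{(1)}}\lesssim k^{-\beta}$.*

*(f) Let $N_t=\#\{y:0<|\xi_y-\xi_{(k)}|\le t\}$ with $t\le3$. If $0<F(\xi)\le1$ and $\log F$ is $2$-Lipschitz in the supremum norm, then*
$$\mathbb E[FN_t]\lesssim t\,(k\,\mathbb EF+m^{-6}).$$

*Proof.* (a) The precision matrix is $\sigma^{-2}I+O(\sigma^{-4})$. By Mills' ratio, the density at $s=0$ is of order $1/m$ per coordinate. Since $\ell/\sigma^2=1/\beta$, moving to $s$ changes its logarithm by
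$$-\sum_is_i/\beta+O(|s|/\sigma^2)-(1+o(1))|s|^2/(2\sigma^2).$$
Both bounds follow.

(b) Split the coordinates into $2j$ groups of size at least $m/(8j)$. On the event in question, at least half the groups have maximum at most $\ell_j-s$. By Markov's inequality it suffices to bound this probability for one group.

The correlations are at most some $\rho=O(\sigma^{-2})$. Slepian's inequality compares the standardized coordinates with $\sqrt\rho\,G_0+\sqrt{1-\rho}\,G_y$, for independent standard normals. For $s\le\ell/4$, it gives the bound
$$\mathbb P(\sigma\sqrt\rho\,G_0\le-s/2)+\mathbb P\big(\sigma\max_yG_y\le\ell_j-s/2+C\big)\le e^{-cs^2}+\exp(-ce^{cs}).$$
Here we used $\mathbb P(\sigma G_y>\ell_j+C)\gtrsim j/m$, and that the hazard rate of $\sigma G_y$ is at least $1/(2\beta)$ above $\ell/2$.

For $\ell/4\le s\le\lambda^3$, use the bound $e^{-c\lambda^4}$ obtained at $s=\ell/4$. For $s\ge\lambda^3$, a single coordinate gives $e^{-cs^2/\lambda^2}$.

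(c) By (a), the expected number of coordinates above $\ell_j+K$ is $\lesssim je^{-K/\beta}$. Together with (b), this locates $\xi_{(j)}$. For a constant $K'$, we also have
$$\mathbb E\sum_ye^{\xi_y}\mathbf 1\{\xi_y\le\ell+K'\}\lesssim e^\ell\int_{-\infty}^{K'}e^{s(1-1/\beta)}\,ds.$$
The integral is finite because $\beta>1$. Choose $K'$ so that $\xi_{(1)}>\ell+K'$ is unlikely, and apply Markov's inequality.

(d) Given $\xi_y=\ell+s$ with $|\xi_y|\le3\ell$, the other coordinates are regular. By (b) with $j=1$, the conditional expectation is $\lesssim\min(1,e^s)$. Integrate this against (a).

(e) Let $i=\lceil3\beta\rceil$. The claim is trivial for $k<i$. Otherwise, counting $i$-subsets above a level and using (a) gives
$$\mathbb P(\xi_{(k)}\ge\ell_k+s)\lesssim\binom ki^{-1}\binom mi\big(ke^{-s/\beta}/m\big)^i\lesssim e^{-3s}\qquad(s\ge0).$$
So $\mathbb Ee^{2(\xi_{(k)}-\ell_k)}\lesssim1$. By (b), $\mathbb Ee^{2(\ell-\xi_{(1)})}\lesssim1$. Apply Cauchy–Schwarz.

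(f) Coordinates with $|\xi_y|>3\ell$ contribute $O(m^2\cdot m^{-8}t)$, because every other coordinate has a bounded conditional density.

Now fix $y$, regress the other coordinates on $\xi_y=s$, and condition on the residuals. The $k$th and $(k-1)$th largest of the others are $\frac12$-Lipschitz functions of $s$. They have unique fixed points $s^-\le s^+$.

If $y$ is counted by $N_t$, then $s$ is within $2t$ of $s^-$ or $s^+$. If $s>s^-$, then $y$ is in the top $k$. In the range $|s|\le3\ell+20$, both $F$ and the density of $\xi_y$ vary by bounded factors over bounded intervals.

The contribution near $s^\pm$ is therefore at most $Ct$ times the integral over $(s^\pm,s^\pm+1)$. Averaging over the residuals bounds it by $Ct\,\mathbb E[F\mathbf 1\{y\text{ is in the top }k\}]$. Sum over $y$. ∎

**Proof of Proposition 3.1.** Apply (c) at ranks $1$ and $j$. For the last claim, the discarded mass is at least $k\,p_{(2k)}$. ∎

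### D.2 The Information at the Cut

**Lemma D.2.** *Let $W,W'$ be regular and centered, and let $s_*=\|W\|/\|W'\|$.*

*(i) For every cutoff from $2$ to $m$,*
$$\|W-W'\|/\sigma\lesssim TV(q_W,q_{W'})\lesssim B+\lambda\|W-W'\|.$$
*For cutoff $m$, we have $q=p$ and $B=0$.*

*(ii) For $2\le k\le e^\lambda$, we have $B\gtrsim\kappa\bar\varphi/\log m$.*

*(iii) $\|s_*W'-W\|\lesssim\sigma\bar\varphi$.*

Part (ii) is the central estimate: the rate of top-$k$ errors grows *linearly* with the angular error.

*Proof.* **Coordinates for a pair.** Fix $a\ne b$ and let $\nu=\nu_{ab}$. Let $v\in\operatorname{span}(w_a,w_b)$ satisfy $w_a\cdot v=w_b\cdot v=1$. Then $v\perp\nu$ and $|v|^2\sim2/\sigma^2$. Write
$$x=x_\perp+\zeta v+g\,\nu/|\nu|^2,$$
with $x_\perp$ orthogonal to the span. The variables $x_\perp,\zeta,g$ are independent, and
$$h_a=\zeta+\theta g,\qquad h_b=\zeta-(1-\theta)g,\qquad\theta=\tfrac12+o(1).$$
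This change of variables has Jacobian one, so Lemma D.1(a) gives the density of $(\zeta,g)$.

For $y\ne a,b$, the numbers $c_y=w_y\cdot v$ and $\tilde c_y=w_y\cdot\nu/|\nu|^2$ are $O(\sigma^{-2})$. Setting $\xi_y=w_y\cdot x_\perp/(1-c_y)$, we get
$$h_y-\zeta=(1-c_y)(\xi_y-\zeta)+\tilde c_yg.\tag{7}$$
Both $\xi$ and $(w_y\cdot x_\perp)_{y\ne a,b}$ are regular. If $\zeta=O(\ell)$ and $|g|\le1$, then $h_y=w_y\cdot x_\perp+O(1)$.

Finally, take a unit vector $e\perp\nu$ and a level $\ell'\in\{\ell,\ell_k\}$, and put $Y=e\cdot x_\perp+\ell'e\cdot v$. This is Gaussian with $\mathbb EY^2\ge1$, because $\ell'|v|\ge1$. So $|Y|\ge c$ with probability at least $0.9$. On that event,
$$e\cdot x\text{ has the sign of }Y\text{ and }|e\cdot x|\ge c/2\quad\text{whenever }\zeta=\ell'+O(1).\tag{8}$$

**Part (i).** By Lemma D.1(d), $\mathbb Eq_y\lesssim1/m$. Splitting at $|w\cdot x|=2\lambda|w|$ gives, for every fixed vector $w$,
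$$\mathbb E\,q_y|w\cdot x|\lesssim\lambda|w|/m.\tag{9}$$
The same holds for $q'$, so (1) gives the upper bound.

For the lower bound, write $\nu'-\nu=s\nu+te$ with $e\perp\nu$ a unit vector. Require (8) with $\ell'=\ell$, and $\sum_{y\ne a,b}e^{w_y\cdot x_\perp}\le e^{\ell+K}$. Take $\zeta\in[\ell+K',\ell+K'+1]$ for a large constant $K'$. Take $|g|\in[\frac12,1]$, with its sign chosen so that $sg$ and $t\,e\cdot x$ do not cancel.

This event has probability $\gtrsim m^{-2}$. On it, $a$ and $b$ are the top two tokens, $q_a,q_b\gtrsim1$, and
$$|(\nu'-\nu)\cdot x|\gtrsim|s|+|t|\gtrsim|\nu'-\nu|/\sigma.$$
If $\sum_y|q_y-q'_y|$ is below a small constant, then $q'_a,q'_b\gtrsim1$ too. In that case,
$$|(\nu'-\nu)\cdot x|=\big|\log(q'_a/q'_b)-\log(q_a/q_b)\big|\lesssim\sum_y|q_y-q'_y|.$$
Since $|\nu'-\nu|\lesssim\sigma$, in either case $\sum_y|q_y-q'_y|\gtrsim|\nu'-\nu|/\sigma$. The events for different pairs are disjoint. Sum over pairs and use centering.

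**Part (ii).** Suppose a pair is inverted, exactly one of its tokens is in $S$, and $q_{(k)}\ge ck^{-\beta}$. Let $\omega_{ab}(x)$ be the reciprocal of the difference of their ranks under $W$. In all other cases, let $\omega_{ab}=0$.

A pair with positive weight contains a token of $S\triangle S'$. The weights at any one token sum to at most $1+\log m$. Since $q(S\setminus S')\ge q_{(k)}|S\triangle S'|/2$,
$$B\gtrsim\frac{k^{-\beta}}{\log m}\sum_{a<b}\mathbb E\,\omega_{ab}.\tag{10}$$

Fix the pair, take $e$ as in (2), and fix $|g|\in(0,\varphi_{ab}/\pi]$. Apply Lemma D.1(c), and Lemma D.1(f) with $F=1$. For a small $c_0$ and a large $K$, the following hold together with probability at least $1/2$ over $x_\perp$:
$$|\xi_{(k)}-\ell_k|\le K,\qquad\sum_{y\ne a,b}e^{w_y\cdot x_\perp}\le e^{\ell+K},\qquad\text{(8) with }\ell'=\ell_k,$$
$$\xi_{(k-1)}-\xi_{(k)}\ge c_0/k,\qquad N_{2|g|+1/k}\le K(1+k|g|).$$
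Give $g$ the sign opposite to $Y$, and take
$$\xi_{(k)}\le\zeta\le\xi_{(k)}+\frac{c_0}{2k}+\frac{|g|}4.\tag{11}$$
We check that the pair then has weight $\gtrsim1/(1+k|g|)$.

- By (7), tokens with $\xi_y\le\zeta$ lie below the upper token of the pair. At most $k-1$ tokens lie above it, so it is in $S$.
- The $k-1$ largest $\xi_y$ are at least $\zeta-|g|/4$. By (7), these tokens lie above the lower token. So does the upper token, and hence the lower token is not in $S$.
- A token between the two has $|\xi_y-\zeta|\le|g|$. Their ranks thus differ by at most $2+N_{2|g|+1/k}$.
- The pair is inverted, by (2), (8) and $|\nu|\asymp\sigma$.
- We have $h_{(k)}\ge\ell_k-O(1)$ and $\sum_ye^{h_y}\lesssim e^\ell$, so $q_{(k)}\gtrsim k^{-\beta}$.

The density of $(\zeta,g)$ here is $\asymp(k/m)^2$. Integrating over (11), then $x_\perp$, then $|g|$, we obtain
$$\mathbb E\,\omega_{ab}\gtrsim\frac{k^2}{m^2}\int_0^{\varphi_{ab}/\pi}\frac{1/k+g}{1+kg}\,dg=\frac{k\,\varphi_{ab}}{\pi m^2}.$$
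Substituting in (10) proves (ii).

**Part (iii).** For distinct $a,b,c$, the vectors $\nu_{ab}$ and $\nu_{bc}$ have length $\asymp\sigma$ and angle $2\pi/3+o(1)$. So (3) gives
$$|s_{ab}-s_{ac}|\lesssim\varphi_{ab}+\varphi_{bc}+\varphi_{ac}.$$
Choose $a,b$ for which the right side averages to at most $3\bar\varphi$ over $c$. Then $\operatorname{avg}_c|\nu'_{ac}-s_{ab}\nu_{ac}|\lesssim\sigma\bar\varphi$. Centering gives $\|W'-s_{ab}W\|\lesssim\sigma\bar\varphi$, and (4) finishes the proof. ∎

### D.3 Proof of Theorem 4.1 and Corollary 4.2

Let $f=\mathbf 1\{y\in S\setminus S'\}$ and $g=\mathbf 1\{y\in S'\setminus S\}$, and let $\mathcal E=Pf-Pg$. The two sets have the same size and $r_0$ is monotone, so $\mathcal E\ge\alpha B$.

For $b\notin S$, the ratio $r_0(b)/p(b)$ is at most its value at every token of $S$. It is therefore at most $1/p(S)$, which gives $r_0(b)\le q_{(k)}$. Hence $Pg\le B$ and $Pf+Pg\le3\mathcal E/\alpha$.

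At $W'=\widehat W$ we have $P_Tf\le P_Tg$. So (5) gives $\mathcal E\lesssim\sqrt{\varepsilon\mathcal E/\alpha}+\varepsilon$, and thus $\mathcal E\lesssim\varepsilon/\alpha$. With Lemma D.2(ii) and (iii),
$$\mathbb EB\lesssim\frac{DL}{\alpha^2T},\qquad\lambda\,\mathbb E\|s_*\widehat W-W\|\lesssim\frac{L^3D}{\alpha^2\kappa T}.\tag{12}$$
Both matrices lie in $\mathcal W$, so $|s_*-1|\le2\sigma^{-2}$ and $s_*\widehat W$ is regular. Lemma D.2(i), with cutoff $m$, gives the first claim.

For the second claim, apply (6) to the laws $p_{s\widehat W}$, with $s$ in a grid of mesh $1/T$ on this interval. The corollary follows by conditioning on each predecessor, taking $\alpha=1$, and using the triangle inequality. ∎

### D.4 Upper Bounds in Theorem 3.2

For regular matrices, Lemma D.2(i) gives
$$TV(p_W,p_{W'})\lesssim L\cdot TV(q_W,q_{W'}).\tag{13}$$

**First term.** Take a net of $\mathcal W$ with mesh $(mT)^{-3}$ in the largest row norm. It has $e^{O(DL)}$ elements. For the element nearest to $W$, we have $B\le\sum_{a<b}\varphi_{ab}/\pi\lesssim1/T$. Its truncated law is thus within $O(1/T)$ of $q_W$.

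By (6) and (13), selection from the net has $E_{test}\lesssim L\sqrt{DL/T}$. The same argument applies to real data.

**Second term.** Minimize the number of top-$k$ errors on half the sample. On the other half, select among the laws $q_{s\widehat W}$, where $s$ runs over a grid of mesh $1/T$ on $|s-1|\le2\sigma^{-2}$.

By (12) and Lemma D.2(i), the best candidate is at expected distance $O(L^3D/(\kappa T))$ from $q_W$. Now (6) and (13) give
$$E_{test}\lesssim L^4\big(D/(\kappa T)+T^{-1/2}\big).$$
Use whichever estimator has the smaller bound. ∎

### D.5 Lower Bounds in Theorem 3.2

Given any output $\widehat p$, let $V\in\mathcal W$ minimize $TV(p_V,\widehat p)$. Lemma D.2(i) gives $\|V-W\|\lesssim\sigma\,TV(\widehat p,p_W)$. It therefore suffices to bound the parameter error from below.

**The prior.** For a small $c_1$ and a large $C_1$, set
$$t=c_1\min\{\sqrt{D/T},\,D/(\kappa T)\},\qquad\eta=t/(C_1L).$$
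Let $W=W^0+\eta\sqrt{m/D}\,G$, conditioned on every row moving by at most $C\eta\lambda$. By balance, the conditioning event has probability at least $1/2$. Gram entries move by $O(t)$, so $W\in\mathcal W$.

The norm $\|\cdot\|$ is $m^{-1/2}$-Lipschitz for the Frobenius norm. Since $\sum_y\mathbb E|G_y|^2=D$ and each term is at most $10D/m$, we have $\mathbb E\|G\|\gtrsim\sqrt{D/m}$. Gaussian concentration and Anderson's inequality show that every ball of radius $c\eta$ has prior mass at most $2e^{-cD}$.

**The information.** For each $W$ in the support, $\|h-h^0\|_\infty\le t$ except with probability $(mT)^{-2}$ over $x$. Define reference laws
$$Q_0(y\mid x)\propto e^{h^0_y}\,\mathbf 1\{h^0_y\ge h^0_{(k)}-2t\},\qquad Q=(1-1/T)Q_0+1/(mT).$$
When $\|h-h^0\|_\infty\le t$, the support of $Q_0$ contains $S_W$. It has at most $N_{2t}(h^0)$ further tokens, each with $h^0_y\le h^0_{(k)}+2t$. Also, $S_W$ contains a token with $h^0_y\ge h^0_{(1)}-2t$.

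Two softmax laws on one set, with logits differing by at most $t$, have KL divergence at most $t^2/2$. Hence
$$KL(q_W\,\|\,Q_0)\le t^2/2+e^{4t}N_{2t}\,e^{h^0_{(k)}-h^0_{(1)}}.$$
By Lemma D.1(e) and (f), the right side has expectation $O(t^2+\kappa t)$.

Passing to $Q$ adds $O(1/T)$ and bounds the divergence by $L$ on the exceptional event. The mutual information between $W$ and the sample is therefore
$$I\lesssim T(t^2+\kappa t)+1\lesssim c_1D+1.$$

Fano's inequality (Chen et al., 2016) says that if every ball of a given radius has prior mass at most $\mu$, then an estimator lands within that radius with probability at most $(I+\log2)/\log(1/\mu)$. For small $c_1$ and large $D$, this is at most $1/2$. Thus
$$E_k^*\gtrsim\eta/\sigma\gtrsim L^{-2}t.$$
For real data, use $Q_0=p_{W^0}$. The term $\kappa t$ disappears, and we take $t=c_1\sqrt{D/T}$.

**The scale.** Compare $W^0$ and $(1+s)W^0$, with $s=c/(L\sqrt T)$. Both lie in $\mathcal W$, and they have the same top-$k$ sets. Their KL divergence per sample is $O(s^2\,\mathbb E\|h^0\|_\infty^2)=O(c^2/T)$, and their distance is $\asymp s\sigma$. Le Cam's two-point bound gives $E_k^*\gtrsim s$.

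Finally, $R\le\min\{\sqrt{D/T},D/(\kappa T)\}+T^{-1/2}$, so the two bounds prove the theorem. ∎

### D.6 The Two Examples

Independent uniform unit vectors $u_y$ have pairwise inner products $O(\sqrt{\log m/d})$ with high probability. Let $\bar U$ be the matrix of these vectors after centering. Centering changes their Gram entries by at most a constant times this bound, plus $O(1/m)$. So $W^0=\sigma\bar U$ works in both examples.

For the full output layer, symmetry gives $\mathbb E|G_y|^2=D/m$. For the associative memory, $\mathcal V=\{\bar UM^\top\}$ and
$$\mathbb E|G_y|^2=d\,\bar u_y^\top(\bar U^\top\bar U)^{-1}\bar u_y.$$
When $m\ge Cd$, the standard bound for sub-Gaussian sample covariances gives $\bar U^\top\bar U\succeq\frac m{2d}I$ with probability at least $0.99$. Since $|\bar u_y|\le2$, we get $\mathbb E|G_y|^2\le8D/m$.

## E Proof of Theorem 5.1

**The class means.** Fix $y$ and let $\mu=\mathbb E[x\,q_y]$. As a function of the logits, $q_y$ is bounded, invariant under common shifts, and nonincreasing in each $h_z$ with $z\ne y$. Smoothing preserves these properties.

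Gaussian integration by parts puts the smoothed mean in the cone generated by the vectors $w_y-w_z$. This cone is closed, so
$$\mu=a\Big(w_y-\sum_{z\ne y}P_zw_z\Big)$$
for some $a\ge0$ and a probability vector $P$.

Taking the inner product with $w_y$ gives $a\sigma^2\asymp\mathbb E[h_yq_y]$. By (9), this is $\lesssim\ell/m$. The events in the proof of Lemma D.2(i), summed over the partner of $y$, contribute $\gtrsim\ell/m$. The negative part requires $h_{(k)}\le0$ and is negligible by Lemma D.1(b). Thus $a\asymp1/m$.

To bound $P_z$, delete token $z$. Let $q_y^-$ be the resulting probability of $y$, and let $\mu^-=\mathbb E[x\,q_y^-]$. We have $q_y^-=q_y$ unless both $y$ and $z$ are in the top $k+1$.

By Lemma D.1(a) and (b), applied at level $\ell_{k+1}-\frac\beta5\log m$, this event has probability at most $m^{-8/5+o(1)}$. Therefore
$$\mathbb E\big[\|h\|_\infty|q_y-q_y^-|\big]\lesssim m^{-3/2}.$$
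The vector $\mu^-$ has a cone representation without $w_z$. The last bound shows that its coefficient is also $O(1/m)$, so $|w_z\cdot\mu^-|\lesssim\delta^2/m$. Since $\delta^2\ge m^{-1/2}$, it follows that $|w_z\cdot\mu|\lesssim\delta^2/m$.

On the other hand, $w_z\cdot\mu=-a(\sigma^2P_z+O(\delta^2))$. So $\sigma^2P_z\lesssim\delta^2$, and
$$\Big|\sum_zP_zw_z\Big|^2\le\sigma^2\max_zP_z+\delta^2\lesssim\delta^2.$$

Truncate at $|x|\le C\sqrt{dL}$ and use $\mathbb Eq_y\lesssim1/m$. The vector Bernstein inequality bounds the sampling error in $\mu$ by $O(L\sqrt{d/(mT)})=O(\delta/m)$, for all $y$, with probability $1-O(1/T)$. After normalizing,
$$\max_y|\widetilde w_y-w_y|\lesssim\delta.$$

**Feasibility.** With probability $1-O(1/T)$, every context in the second part has $\|\widetilde h-h\|_\infty\le\gamma$. The tokens in $A$ then truly outrank $y$. If there are $k-1$ of them, the sampled token $y$ has rank exactly $k$. So $W$ is feasible.

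With the same probability, all logit gaps exceed $(mT)^{-2}$ and all contexts have length $O(\sqrt{dL})$. The feasible set then contains a ball of $\mathcal V$ with inverse-polynomial radius. The ellipsoid method finds a feasible point in polynomial time. If it fails within that time, return any law.

**Accuracy.** The output $W'$ has all rows within $O(\delta)$ of those of $W$. Hence it is regular, $|s_*-1|\le2\sigma^{-2}$, and every $\varphi_{ab}$ is $o(1/k)$. Condition on the first part. By (5), a fresh sample yields a constraint violated by $W'$ with probability $O(DL/T)$.

Now use the events from the proof of Lemma D.2(ii), and require in addition that $\|(\widetilde W-W)x_\perp\|_\infty\le\gamma/2$. This removes probability $o(1)$ from the choice of $x_\perp$. Since $|x-x_\perp|\lesssim\lambda$, it ensures $\|\widetilde h-h\|_\infty\le\gamma$.

On (11), with $|g|=o(1/k)$, exactly $k-1$ tokens lie above the upper token. Each leads it by at least $c_0/(4k)>4\gamma$. If the upper token is sampled, $A$ consists of exactly those tokens, and the inversion violates its constraint.

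That token is sampled with probability $\gtrsim k^{-\beta}$, and its weights $\omega_{ab}$ sum to at most $1+\log m$. The same integration as before shows that the violation probability is $\gtrsim\kappa\bar\varphi/\log m$. Thus $\bar\varphi\lesssim L^2D/(\kappa T)$, and Lemma D.2(iii) gives the second bound in (12) with $\alpha=1$.

**The scale.** To fit the scale as in Appendix D.4, it remains to bound $B$. We show that regular matrices $W,W''$ whose rows differ by $O(1/\sigma)$ satisfy
$$TV(q_W,q_{W''})\lesssim\lambda\|W''-W\|.\tag{14}$$
This gives the required bound on the best grid candidate directly.

Let $\Delta=W''-W$, with rows $\Delta_z$, and interpolate linearly between the two matrices. All intermediate matrices are regular. Smooth the top-$k$ probabilities as functions of the logits, by convolution with a kernel supported in a small cube, and call the result $Q_y$.

Then $\sum_yQ_y=1$ and $\partial_zQ_y\le0$ for $z\ne y$. Hence $\sum_y|\partial_zQ_y|=2\partial_zQ_z$. The expected speed in total variation along the segment is therefore at most
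$$2\sum_z\mathbb E\big[|\Delta_z\cdot x|\,\partial_zQ_z\big].$$

Fix an intermediate matrix, with rows $w_y$, and differentiate in $x$ along $v=w_z/|w_z|^2$. The logit $h_z$ moves at speed $1$ and the others at speed at most $1/2$. By shift invariance and monotonicity, $v\cdot\nabla_xQ_z\ge\frac12\partial_zQ_z$. Integration by parts gives
$$\tfrac12\,\mathbb E\big[|\Delta_z\cdot x|\,\partial_zQ_z\big]\le\mathbb E\big[Q_z\big(|\Delta_z\cdot x|\,|v\cdot x|+|\Delta_z\cdot v|\big)\big].$$

We have $Q_z\lesssim e^{h_z-h_{(1)}}$ and $|v|\asymp1/\sigma$. Truncate both Gaussian factors at $2\lambda$ standard deviations and use Lemma D.1(d). The right side is then $O(\lambda|\Delta_z|/m)$.

Sum over $z$, integrate along the segment, and remove the smoothing by dominated convergence. This proves (14).

Every grid candidate $sW'$ meets the hypothesis of (14). So the best one has truncated law within $O(L^3D/(\kappa T))$ of $q_W$. Inequalities (6) and (13) complete the proof. ∎
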